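\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\KL}{\operatorname{KL}}

\title{Global Convergence of RiteWeight: An Exact Criterion for Geometric Convergence, and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
The RiteWeight algorithm estimates a stationary distribution by reweighting trajectory segments, with a fresh random clustering at every iteration. Kania, Webber, Simpson, Aristoff, and Zuckerman proved that its only fixed point is the stationary distribution of the microstate transition matrix. Whether the weights converge to this point has remained open. Here we prove global convergence results in their model, where clusters come from recursive random hyperplane cuts. With two or more rounds of cuts, the stationary distribution is almost surely a limit point of the weights, for every irreducible chain and all positive initial weights. Convergence is geometric, uniformly over the initial weights, if and only if the Lyapunov exponent of the linearized iteration is negative. This condition holds for all reversible chains and their small perturbations. It does not always hold: we construct a nine-state chain with positive transition probabilities for which RiteWeight almost surely fails to converge, from almost every start. We also give two guarantees for nonreversible dynamics. Sufficiently fine clusters yield an explicit error bound that remains valid in continuous space, and two clusters suffice for every irreducible chain if the learning rate is adapted.

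\section*{Significance}
Trajectory reweighting is needed precisely when the initial weights are badly wrong, so a useful guarantee must apply far from the solution. This report supplies such guarantees for RiteWeight. It also shows that, away from equilibrium, the weights can fluctuate forever even though the fixed point is unique and the transition probabilities are known exactly.

\section{Introduction}

Short molecular dynamics trajectories are rarely distributed according to the steady state of interest. RiteWeight \cite{kania} corrects their weights by grouping configurations into random clusters, solving for the stationary distribution of the clusters, and rescaling the weights within each cluster. The method has since been adapted to sensitivity analysis \cite{strahan}, and its speed has been studied empirically \cite{kania2}.

The mathematical support for RiteWeight is a fixed point theorem. For finitely many microstates and random hyperplane clusters, the weights are preserved by every possible clustering exactly when they are stationary for the microstate transition matrix \cite[Theorem 1]{kania}. This identifies the limit if there is one. In the December 2026 version of their review, Aristoff, Webber, and Zuckerman describe convergence from arbitrary data and initial weights as an open problem \cite[Secs.~1.3 and 5.3]{awz}.

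The closest convergence theory concerns iterative aggregation/disaggregation. That method alternates the same cluster-level correction, for one fixed partition, with a smoothing step such as multiplication by the transition matrix. Local convergence results go back to Mandel and Sekerka \cite{mandel}; see also \cite{marek} and the rate estimates of Earle and Van Koten \cite{earle}. In that theory, the smoothing step removes the error inside the clusters, and RiteWeight has no such step. Random coarse spaces are used in randomized subspace correction \cite{griebel}, where an energy decreases because the problem is linear and symmetric. The RiteWeight update is nonlinear even for a reversible chain.

This report analyzes the nonlinear iteration from arbitrary positive weights. The main new step shows that a bounded number of hyperplane clusterings can steer any weights, however degenerate, close to the fixed point. Combining such an accessibility property with a Lyapunov exponent is a familiar strategy for random dynamical systems \cite{benaim}, and here it yields a necessary and sufficient condition for uniform geometric convergence. We then show by a counterexample that convergence for arbitrary data is false, and we give two ways to restore it.

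\section{RiteWeight algorithm}

RiteWeight multiplies all segments that start in one microstate by a common factor. Hence the microstate transition matrix $P$ never changes, and it is enough to follow the total weight $\mu_\alpha$ of the segments starting in each microstate $\alpha$. We write measures as row vectors and denote the stationary distribution of $P$ by $\pi$.

\subsection{The algorithm}

Starting from a positive probability vector $\mu^0$, the weights $\mu^1,\mu^2,\dots$ are produced by repeating three steps.
\begin{enumerate}
\item Draw a random partition $\Pi$ of the microstates into clusters, independently of the past.
\item Form the cluster transition matrix
\[
T_{IJ}=\frac{\mu(I\to J)}{\mu(I)},\qquad\text{where}\qquad \mu(I\to J)=\sum_{\alpha\in I,\,\beta\in J}\mu_\alpha P_{\alpha\beta},
\]
and find its stationary distribution $\widehat\pi$.
\item Set $\nu_\alpha=\mu_\alpha\widehat\pi_I/\mu(I)$ for $\alpha\in I$, and replace $\mu$ by $(1-r)\mu+r\nu$.
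\end{enumerate}
The learning rate $r\in(0,1]$ was proposed in \cite{kania}. Unless stated otherwise, we take the standard value $r=1$.

\subsection{Analysis of RiteWeight convergence}

We summarize the results here. Precise statements and proofs are in the appendix.

\emph{A criterion for global convergence} (Theorem~\ref{thm:main}). Suppose $P$ is irreducible and each partition is made by at least two rounds of hyperplane cuts. Then $\liminf_k\|\mu^k-\pi\|_1=0$ almost surely. Let $M_k$ be the derivative of the $k$th update at the fixed point, and define
\begin{equation}\label{eq:Lambda}
\Lambda=\lim_{k\to\infty}\frac1k\,\E\log\|M_k\cdots M_1\|\in[-\infty,\infty).
\end{equation}
Then
\[
\sup_{\mu^0}\E\|\mu^k-\pi\|_1\ \text{decays geometrically}\quad\Longleftrightarrow\quad\Lambda<0 .
\]
The condition $\Lambda<0$ holds on an open set of matrices containing all the irreducible reversible ones. In particular, it covers an empirical matrix estimated from enough data on such a chain, even though sampling noise breaks detailed balance.

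\emph{Fine clusters} (Theorem~\ref{thm:fine}). Suppose the clusters are small compared with a length scale set by the dynamics, which may be nonreversible and may take place in continuous space. For each smooth observable $f$, the average of the first $k$ estimates has mean square error at most $C_f\KL(\pi\|\mu^0)/(rk)$, with $C_f$ explicit. The cluster size stays fixed as $k$ grows, yet no discretization error remains.

\emph{Two clusters} (Theorem~\ref{thm:two}). With a single hyperplane per iteration, a learning rate computed from the $2\times2$ cluster model and the number of microstates gives almost sure convergence for every irreducible $P$.

\section{A test system where convergence fails}\label{sec:system}

\emph{Model.} Place microstates $1,\dots,9$ in order on a line, with consecutive gaps
\begin{equation}\label{eq:gaps}
\epsilon^2,\quad \epsilon,\quad \epsilon^2,\quad 1,\quad \epsilon,\quad 1,\quad \epsilon,\quad \epsilon^2 .
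\end{equation}
Let $F^{\rm cyc}$ be the permutation matrix of the cycle
\begin{equation}\label{eq:cycle}
8\to1\to3\to9\to4\to2\to5\to6\to7\to8 .
\end{equation}
Let $F^{\rm sym}$ be the symmetric matrix with entry $1$ on each pair $\{j,j+1\}$, entry $4$ on the pair $\{1,9\}$, and zeros elsewhere. For a positive integer $N$, define the transition counts and probabilities
\begin{equation}\label{eq:counts}
F_{\alpha\beta}=11N F^{\rm cyc}_{\alpha\beta}+11+F^{\rm sym}_{\alpha\beta},\qquad
P_{\alpha\beta}=\frac{F_{\alpha\beta}}{\sum_{\beta'}F_{\alpha\beta'}} .
\end{equation}

\emph{RiteWeight analysis.} With three rounds of cuts, large $N$, and small $\epsilon$, the weights do not converge (Theorem~\ref{thm:counter}). Two partitions carry nearly all the probability, and each alternation between them multiplies a small error by about $-2$. This alone is not enough, because some rare sequence of other partitions might cancel the error to first order. The counts in \eqref{eq:counts} are chosen so that a congruence modulo $11$ rules out every such cancellation.

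\section{Discussion and conclusions}

In the hyperplane model with at least two rounds, reversibility guarantees that RiteWeight converges from any positive weights, while uniqueness of the fixed point does not. There is also a safeguard that works for every irreducible chain on a finite set of microstates: report the iterate with the smallest residual $\|\mu P-\mu\|_1$ seen so far. By Theorem~\ref{thm:main}(a), this estimate converges almost surely.

Several questions remain. The constants in Theorem~\ref{thm:main} come from a compactness argument and are not practical estimates, and $\Lambda\ge0$ does not by itself exclude slower or nonuniform convergence. Theorem~\ref{thm:fine} is explicit, but it is meant for smooth transition kernels; for a sparse empirical matrix its hypothesis may force the clusters to be single microstates. Finally, we do not treat the Voronoi clusters used in the experiments of \cite{kania}, or a single hyperplane with a constant learning rate.

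\section*{Appendix: Analysis of RiteWeight convergence}

We first fix the notion of convergence and restate the model of \cite{kania}.

\begin{definition}[Uniform geometric convergence]
RiteWeight converges uniformly geometrically if there are $C<\infty$ and $\theta\in(0,1)$ such that $\E\|\mu^k-\pi\|_1\le C\theta^k$ for all $k$ and all positive probability vectors $\mu^0$.
\end{definition}

By Markov's inequality and the Borel--Cantelli lemma, this property implies almost sure convergence at a geometric rate.

\begin{assumption}[Finite state space]\label{as:finite}
The microstates are $m\ge2$ distinct points of $\R^d$, the matrix $P$ is irreducible, and $\mu^0$ is positive.
\end{assumption}

The theorem in \cite{kania} assumes that $\pi$ is unique. Irreducibility adds only that $\pi$ is positive, which keeps every update well defined. Periodic chains are allowed.

\begin{assumption}[Random hyperplane tessellation]\label{as:cuts}
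The partitions are independent, and each is built from a single cluster in $\ell$ rounds. In a round, every cluster $C$ with more than one point independently draws a uniform unit vector $\omega$, and then a number $\gamma$ uniform between $\inf_{x\in C}\omega\cdot x$ and $\sup_{x\in C}\omega\cdot x$. The cluster is divided according to whether $\omega\cdot x>\gamma$.
\end{assumption}

A partition is \emph{admissible} if it has positive probability, and a \emph{word} is a finite sequence of admissible partitions. As in \cite{kania}, we label the microstates $1,\dots,m$ by their order along a direction in which their projections are distinct. An open set of directions gives the same order. Therefore any cluster of the form $[i,j]=\{i,\dots,j\}$ can be cut at any prescribed place with positive probability.

The matrix $T$ is irreducible. Hence, up to a scalar factor, the update $\nu$ of $\mu$ is the only positive vector such that
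\begin{equation}\label{eq:balance}
\nu/\mu\text{ is constant on $I$}\quad\text{and}\quad(\nu P)(I)=\nu(I),\qquad\text{for every }I\in\Pi .
\end{equation}
We call the second condition \emph{balance} on $I$. Applying a partition twice in a row has the same effect as applying it once.

To linearize, we use the coordinate $u=\log(\mu/\pi)$ in the space $\R^m$ modulo constants, with Euclidean norm $|u|$. The update becomes a real analytic map $\Phi_\Pi$ with $\Phi_\Pi(0)=0$. Define
\[
\mathcal E(f,g)=\sum_{\alpha,\beta}\pi_\alpha P_{\alpha\beta}f_\alpha(g_\alpha-g_\beta).
\]
This form vanishes if either argument is constant, and $\mathcal E(f,f)=\frac12\sum\pi_\alpha P_{\alpha\beta}(f_\alpha-f_\beta)^2>0$ for nonconstant $f$. Balance on $I$ reads $\mathcal E(e^u,1_I)=0$. Let $V_\Pi$ be the space of functions that are constant on clusters. Differentiating \eqref{eq:balance} shows that $M_\Pi=D\Phi_\Pi(0)$ is the projection determined by
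\begin{equation}\label{eq:linear}
u-M_\Pi u\in V_\Pi,\qquad \mathcal E(M_\Pi u,g)=0\quad\text{for all }g\in V_\Pi .
\end{equation}
This is the usual coarse correction of aggregation methods \cite{mandel,earle}, and it depends continuously on the irreducible matrix $P$. By subadditivity, the limit in \eqref{eq:Lambda} exists and equals the infimum over $k$. By the Furstenberg--Kesten theorem \cite{fk}, $k^{-1}\log\|M_k\cdots M_1\|\to\Lambda$ almost surely.

\subsection*{A criterion for global convergence}

\begin{theorem}[RiteWeight convergence]\label{thm:main}
Suppose Assumptions~\ref{as:finite} and~\ref{as:cuts} hold with $\ell\ge2$.
\begin{enumerate}
\item[(a)] Almost surely $\liminf_k\|\mu^k-\pi\|_1=0$, and the iterate among $\mu^0,\dots,\mu^k$ with the smallest residual $\|\mu P-\mu\|_1$ converges to $\pi$.
\item[(b)] RiteWeight converges uniformly geometrically if and only if $\Lambda<0$.
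\item[(c)] For fixed microstates and $\ell$, the set of $P$ with $\Lambda<0$ is open among irreducible stochastic matrices and contains all the reversible ones.
\end{enumerate}
\end{theorem}

Part (a) already shows that no positive vector other than $\pi$ is a fixed point. The proof rests on a deterministic lemma, whose essential feature is that $K$ does not depend on $\mu$.

\begin{lemma}[Uniform accessibility]\label{lem:access}
Under the assumptions of Theorem~\ref{thm:main}, let $U$ be an open neighborhood of $\pi$. There is an integer $K$ such that, for every $k\ge K$ and every positive $\mu$, some word of length $k$ carries $\mu$ into $U$.
\end{lemma}

\begin{proof}
It suffices to find a nonempty word of bounded length, since its last partition can be repeated.

\emph{Step 1: Reduction to two and three clusters.}
If $m\le\ell+1$, splitting off one microstate per round gives the partition into singletons, which sends every $\mu$ to $\pi$. Otherwise let $n=m-\ell+1$. For $1\le j<n$, consider the partitions
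\[
A_j=\{[1,j],\,[j+1,n]\},\qquad B_j=\{[1,j-1],\,\{j\},\,[j+1,n]\},
\]
with $B_1=A_1$, each completed by the singletons $\{n+1\},\dots,\{m\}$. These are admissible. For $A_j$, split off $m,\dots,n+1$ in $\ell-1$ rounds and then cut after $j$. For $B_j$ with $j\ge2$, split off $m,\dots,n+2$ in $\ell-2$ rounds, cut after $j$, and split off $j$ and $n+1$ in the last round.

Put $Y=[1,n]$ and $Z=[n+1,m]$. Balance on the singletons in $Z$ gives $\nu_Z=\nu_YP_{YZ}(\mathrm{Id}-P_{ZZ})^{-1}$, and hence
\[
(\nu P)_Y=\nu_Y\widetilde P,\qquad \widetilde P=P_{YY}+P_{YZ}(\mathrm{Id}-P_{ZZ})^{-1}P_{ZY}.
\]
The matrix $\widetilde P$ describes the chain observed only on $Y$. It is stochastic and irreducible, with stationary vector proportional to $\pi_Y$ \cite{meyer}. By \eqref{eq:balance}, the weights on $Y$ undergo the RiteWeight update for $\widetilde P$. After any update, the full vector is a fixed linear function of its restriction to $Y$, and this function sends $\pi_Y$ to $\pi$. We may therefore replace $P$ by $\widetilde P$ and work on $[1,n]$ with the partitions $A_j$ and $B_j$.

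\emph{Step 2: Partially balanced vectors.}
We now scale each update so that the weight of $n$ is unchanged. Then $A_i$ and $B_i$ with $i\le j$ leave all weights on $[j+1,n]$ unchanged.

For $0\le j<n$, let $H_j\mu$ be the vector that agrees with $\mu$ on $[j+1,n]$ and is balanced at each single state of $[1,j]$. Its entries on $[1,j]$ count the expected visits made by the flux entering $[1,j]$ before that flux leaves again. Thus $H_j\mu$ is positive, and it is a linear function of the weights on $[j+1,n]$ with nonnegative coefficients. We have $H_0\mu=\mu$. Also $H_{n-1}\mu=(\mu_n/\pi_n)\pi$, because balance at $n-1$ states implies balance at the last one.

Fix $1\le j<n$, write $L=[1,j-1]$ and $R=[j+1,n]$, and fix the weights on $R$. Let $h(x)$ denote $H_{j-1}\mu$ when $\mu_j=x$. Follow the flux $Q=\mu(R\to[1,j])$ under $P$ until it first reaches $\{j\}\cup R$. Let $Q_0$ be the part that ends in $R$ and $Q_1$ the part that ends at $j$. Let $Q_2$ be the part of $Q_1$ that passes through $L$. Finally, let $q$ be the probability that the chain started at $j$ reaches $R$ before returning to $j$. Irreducibility gives $Q_1>0$ and $q>0$. From the definitions,
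\[
Q=Q_0+Q_1,\qquad \mu(R\to j)=Q_1-Q_2,\qquad \mu(R\to L)\ge Q_2,
\]
and
\begin{equation}\label{eq:fluxes}
(h(x)P)_j=Q_1+(1-q)x,\qquad h(x)([1,j]\to R)=Q_0+qx,\qquad h(x)(L\to j)\ge Q_2 .
\end{equation}
In particular, $H_j\mu=h(Q_1/q)$.

\emph{Step 3: Reaching a compact set in bounded time.}
The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $P$. We claim that, for each $0\le j<n$, every positive $\mu$ can be carried by a word of bounded length in $\{A_i,B_i:i\le j\}$ to a vector $\nu$ with
\begin{equation}\label{eq:claim}
\nu\gtrsim H_j\mu\ \text{ entrywise},\qquad \nu([1,j])\lesssim\mu([j+1,n]\to[1,j]).
\end{equation}
For $j=0$ the empty word works. Suppose the claim holds for $j-1$, and call an application of it a \emph{preparation}. A preparation keeps the current weight $x$ of state $j$ and produces a vector $\nu$ with
\begin{equation}\label{eq:prepared}
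\nu\gtrsim h(x),\qquad \nu(L)\lesssim x+\mu(R\to L).
\end{equation}

First we arrange that $x\gtrsim Q_1$. If $x\ge Q_1$, nothing is needed. Otherwise, prepare and then apply $B_j$. Let $x'$ be the new weight of $j$. Balance at $j$ gives $x'\ge Q_1-Q_2$, which suffices if $Q_2\le Q_1/2$. This includes the case $j=1$. If $Q_2>Q_1/2$, then $x<2Q_2\le2\mu(R\to L)$, so \eqref{eq:prepared} gives $\nu(L)\lesssim\mu(R\to L)$. Let $t$ be the factor by which $B_j$ multiplies the weights on $L$. Balance on $L$ gives $t\,\nu(L)\ge\mu(R\to L)$, so $t\gtrsim1$. Balance at $j$ and \eqref{eq:fluxes} now give
\[
x'\ge t\,\nu(L\to j)\gtrsim Q_2>Q_1/2 .
\]

Next we arrange that $Q_1\lesssim x\lesssim Q$. Prepare and then apply $A_j$. The new weight of $j$ is $x'=xQ/\nu([1,j]\to R)$. By \eqref{eq:fluxes} and \eqref{eq:prepared},
\[
x\lesssim\nu([1,j]\to R)\le x+\nu(L)\lesssim x+Q .
\]
Hence $\min\{x,Q\}\lesssim x'\lesssim Q$, and $\min\{x,Q\}\gtrsim Q_1$.

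One more preparation gives $\nu\gtrsim h(x')\gtrsim h(Q_1/q)=H_j\mu$ and $\nu([1,j])\lesssim x'+Q\lesssim Q$. We used at most three preparations and two further updates, so \eqref{eq:claim} is proved.

For $j=n-1$, the claim says that $\nu\gtrsim\mu_n\pi$ and $\nu([1,n])\lesssim\mu_n$. After normalization, $\nu$ lies in a fixed compact set $\mathcal K$ of positive probability vectors.

\emph{Step 4: Approaching the fixed point.}
Say that $\mu$ \emph{leads to} a positive vector $\nu$ if $\nu$ is a limit of images of $\mu$ under words. The updates are continuous, so this relation is transitive. We show by induction that every positive $\mu$ leads to $H_j\mu$. The case $j=0$ is trivial.

By the inductive hypothesis, $\mu$ leads to $h(x)$ with $x=\mu_j$. Apply $A_j$ to $h(x)$ and use the hypothesis again. By \eqref{eq:fluxes}, $h(x)$ leads to $h(x')$, where
\[
x'=\frac{xQ}{Q_0+qx},\qquad\text{that is,}\qquad \frac1{x'}=\frac qQ+\frac{Q_0}{Q}\cdot\frac1x .
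\]
Since $Q_0<Q$, the iterates of this map converge to $Q_1/q$. Thus $\mu$ leads to $H_j\mu$.

Taking $j=n-1$ and normalizing, we find that each point of $\mathcal K$ is carried into $U$ by some word. The same word works on a neighborhood of that point, so finitely many words serve all of $\mathcal K$. Together with Step 3, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p_*>0$ be the smallest probability of an admissible partition.

\emph{Part (a).} By Lemma~\ref{lem:access}, the conditional probability of being in $U$ after $K$ more iterations is always at least $p_*^K$. Hence every neighborhood of $\pi$ is visited infinitely often, almost surely. The second assertion follows because $\mathrm{Id}-P$ is injective on row vectors with zero sum, so $\|\mu P-\mu\|_1$ is comparable to $\|\mu-\pi\|_1$.

\emph{Part (b), sufficiency.} Suppose $\Lambda<0$. Choose $b$ with $\E\log\|M_b\cdots M_1\|<0$. The product takes finitely many values. Choosing first $\eta>0$ and then $s\in(0,1]$ small enough, we get
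\[
\vartheta:=\E\bigl(\|M_b\cdots M_1\|+\eta\bigr)^s<1 .
\]
There is $\delta>0$ such that $|u^b|\le(\|M_b\cdots M_1\|+\eta)|u^0|$ whenever $|u^0|\le\delta$. Put $W(\mu)=\min\{|u|,\delta\}^s$. Then $\E W(\mu^b)\le\vartheta W(\mu^0)$ if $|u^0|\le\delta$, and $W(\mu^b)\le W(\mu^0)$ otherwise. So $W$ is a supermartingale along multiples of $b$.

Apply Lemma~\ref{lem:access} to $U=\{W<\delta^s/2\}$, taking $K$ to be a multiple of $b$. If $|u^0|>\delta$, then $\E W(\mu^K)\le(1-p_*^K/2)W(\mu^0)$. Therefore, for every $\mu^0$,
\[
\E W(\mu^K)\le\theta_0W(\mu^0),\qquad \theta_0=\max\{\vartheta,\,1-p_*^K/2\}<1 .
\]
Applying this to the last $\lfloor k/K\rfloor$ blocks of $K$ iterations gives $\E W(\mu^k)\le\delta^s\theta_0^{\lfloor k/K\rfloor}$. Since $\|\mu-\pi\|_1$ is at most a constant times $W(\mu)$, convergence is uniformly geometric.

\emph{Part (b), necessity.} Suppose $\Lambda\ge0$, and fix $\eta>0$. With probability tending to one as $k\to\infty$,
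\begin{equation}\label{eq:regular}
\|M_k\cdots M_1\|\ge e^{(\Lambda-\eta)k},\qquad
\|M_j\cdots M_{i+1}\|\le e^{\Lambda(j-i)+\eta k}\quad(0\le i\le j\le k).
\end{equation}
The first bound follows from the Furstenberg--Kesten theorem. For the second, divide time into blocks of a length $b$ with $\E\log\|M_b\cdots M_1\|\le b(\Lambda+\eta/2)$. The log norms of the blocks are independent, identically distributed, and bounded. By the strong law of large numbers, their centered partial sums up to time $k$ are uniformly $o(k)$. The two incomplete blocks contribute at most a constant factor.

Start with $|u^0|=e^{-(\Lambda+5\eta)k}$, where $k$ is large. On the event \eqref{eq:regular}, we claim that $|u^j|\le2e^{\Lambda j+\eta k}|u^0|\le2e^{-4\eta k}$ for $j\le k$. Suppose this holds before time $j$. Since $\Phi_\Pi(u)=M_\Pi u+O(|u|^2)$,
\begin{equation}\label{eq:shadow}
|u^j-M_j\cdots M_1u^0|\le C\sum_{i<j}e^{\Lambda(j-i-1)+\eta k}|u^i|^2\le4Ck\,e^{\Lambda j-2\eta k}|u^0| ,
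\end{equation}
which proves the claim at time $j$.

In a fixed orthonormal basis, some basis vector is stretched by at least $\|M_k\cdots M_1\|/\sqrt m$. We can therefore choose a deterministic direction for $u^0$ such that, with probability at least $1/(2m)$, both \eqref{eq:regular} and $|M_k\cdots M_1u^0|\ge e^{(\Lambda-\eta)k}|u^0|/\sqrt m$ hold. On this event, \eqref{eq:shadow} gives $|u^k|\ge e^{-6\eta k}/(2\sqrt m)$ for large $k$. Near the fixed point, $|u|$ is comparable to $\|\mu-\pi\|_1$. Thus $\sup_{\mu^0}\E\|\mu^k-\pi\|_1\ge ce^{-6\eta k}$ for some $c>0$ and all large $k$. Since $\eta$ is arbitrary, convergence is not uniformly geometric.

\emph{Part (c).} The exponent $\Lambda$ is an infimum of continuous functions of $P$ with values in $[-\infty,\infty)$, so $\{\Lambda<0\}$ is open. If $P$ is reversible, then $\mathcal E$ is an inner product modulo constants. By \eqref{eq:linear}, $M_\Pi$ is the $\mathcal E$-orthogonal projection onto $V_\Pi^\perp$, so every product has $\mathcal E$-norm at most one.

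Take a word containing every admissible partition. If its product preserves the norm of $u$, then each factor fixes $u$, so $u$ is orthogonal to every $V_\Pi$. The first cut can fall after any $j$, so together these spaces contain the basis $1_{[1,j]}$, $1\le j<m$. Hence $u=0$. This product therefore has norm less than one, and it occurs with positive probability. Since $\Lambda$ does not depend on the norm, $\Lambda<0$.
\end{proof}

\subsection*{Failure of convergence}

\begin{theorem}[Counterexample]\label{thm:counter}
Consider the system of Sec.~\ref{sec:system} under Assumption~\ref{as:cuts} with $\ell=3$. If $N$ is large enough and $\epsilon>0$ is small enough depending on $N$, there is $c_0>0$ such that, for Lebesgue almost every $\mu^0$,
\[
\limsup_{k\to\infty}\|\mu^k-\pi\|_1\ge c_0\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
We use the coordinates $z_j=u_j-u_{j+1}$, $1\le j\le8$. Thus $u=\sum_jz_jb_j$ modulo constants, where $b_j=1_{[1,j]}$. In these coordinates, let $\one=(1,\dots,1)$.

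\emph{Step 1: Two dominant partitions.}
Let $\Pi_a$ consist of $\{8,9\}$ and singletons, and let $\Pi_b$ consist of $\{1,2\}$, $\{3,4\}$, and singletons. On a line, a cluster is cut at a gap with probability proportional to the length of the gap. By \eqref{eq:gaps}, each of the following two schedules has probability tending to $1/2$ as $\epsilon\to0$:
\[
\begin{array}{c|ccc}
 &\text{round 1}&\text{round 2}&\text{round 3}\\\hline
\Pi_a&\text{gap }4&\text{gaps }2,6&\text{gaps }1,3,5,7\\
\Pi_b&\text{gap }6&\text{gaps }4,7&\text{gaps }2,5,8
\end{array}
\]
Write $\Phi_a,\Phi_b$ for the two updates and $M_a,M_b$ for their derivatives. These do not depend on $\epsilon$.

We compute $\lambda_*=(M_bM_a\one)_8$ in the limit $N\to\infty$, where $P$ becomes the cycle \eqref{eq:cycle}. Linearized balance on $I$ then says $\sum_{\alpha\in I}(u_\alpha-u_{\alpha^-})=0$, where $\alpha^-$ precedes $\alpha$ on the cycle. Start with $u_8-u_9=1$. The map $M_a$ preserves this difference and gives $u_3=u_1=u_8$ and $u_2=u_4=u_9$. Hence $u_1-u_2=u_3-u_4=1$. The map $M_b$ preserves these two differences. Its singletons give $u_8=u_2$ and $u_9=u_3$, and balance on $\{1,2\}$ then gives $u_1=u_4$. Therefore
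\[
u_8-u_9=(u_2-u_1)+(u_4-u_3)=-2 .
\]
By continuity, $|\lambda_*|>1$ for all large $N$. Fix such an $N$.

\emph{Step 2: No word cancels the error to first order.}
Each row sum of $F$ equals the corresponding column sum, so $\pi_\alpha P_{\alpha\beta}$ is proportional to $F_{\alpha\beta}$. Define the integer matrix
\[
G_{ij}=\sum_{\alpha,\beta}F_{\alpha\beta}\,b_j(\alpha)\bigl(b_i(\alpha)-b_i(\beta)\bigr).
\]
An admissible partition has at most eight clusters, so it is given by a set $S$ of cut gaps with $1\le|S|\le7$. By \eqref{eq:linear}, $M_\Pi$ subtracts $G_{SS}^{-1}(Gz)_S$ from $z_S$ and leaves the other coordinates unchanged.

Modulo $11$, only $F^{\rm sym}$ contributes to $G$, and it gives $G\equiv\mathrm{Id}+4\,\one\one^\top$. Consequently,
\[
G\one\equiv33\cdot\one\equiv0,\qquad \det G_{SS}\equiv1+4|S|\not\equiv0\pmod{11}\qquad(1\le|S|\le7).
\]
Let $D$ be the product of the numbers $|\det G_{SS}|$ over these sets $S$. Then $D$ is prime to $11$, each $DM_\Pi$ is an integer matrix, and $DM_\Pi\one\equiv D\one$. For any product of $k$ such derivatives, $D^k(M_k\cdots M_1\one)_8$ is an integer congruent to $D^k$. It is therefore nonzero, and
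\begin{equation}\label{eq:arith}
|(M_k\cdots M_1\one)_8|\ge D^{-k}.
\end{equation}

In particular, for each word, the value of $z_8$ after that word is an analytic function of the initial point that does not vanish identically. Its zero set has measure zero. There are countably many words, so for almost every $\mu^0$ the coordinate $z_8$ never vanishes. Fix such a $\mu^0$.

\emph{Step 3: A scalar recursion that expands on average.}
The update $\Phi_a$ preserves $z_8$, and its output depends only on $z_8$. Let $t_0,t_1,\dots$ be the values of $z_8$ after the successive occurrences of $\Pi_a$. The state at such a time is $\Phi_a(t_i\one)$. Hence $t_i=\varphi_{w_i}(t_{i-1})$ for analytic maps $\varphi_w$ fixing zero, where $w_i$ is the word that runs from just after one occurrence of $\Pi_a$ through the next. These words are independent and identically distributed, and their lengths $|w_i|$ are geometric.

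Let $\lambda_w=\varphi_w'(0)$. By \eqref{eq:arith}, $|\lambda_w|\ge D^{-|w|-1}$. The word $(\Pi_a)$ has $\lambda_w=1$. Each longer word $(\Pi_b,\dots,\Pi_b,\Pi_a)$ has $\lambda_w=\lambda_*$, and the total probability of these longer words tends to $1/2$ as $\epsilon\to0$. The probability of all remaining words tends to zero while $\E|w|^2$ stays bounded. Since $D$ does not depend on $\epsilon$, the Cauchy--Schwarz inequality gives
\[
\liminf_{\epsilon\to0}\E\log|\lambda_w|\ge\tfrac12\log|\lambda_*|>0 .
\]
Fix a small $\epsilon$, and then $\eta\in(0,1)$, so that $\xi_i=\log\bigl((1-\eta)|\lambda_{w_i}|\bigr)$ has positive mean.

\emph{Step 4: Escape from the fixed point.}
Each $\varphi_w$ is built from $|w|+1$ maps in a finite analytic family fixing the origin. So there is $B>1$ such that, for every $w$,
\[
B^{-|w|}\le|\lambda_w|\le B^{|w|},\qquad |\varphi_w(t)-\lambda_wt|\le B^{|w|}t^2\quad\text{when }|t|\le B^{-|w|}.
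\]
It follows that $|\varphi_w(t)|\ge(1-\eta)|\lambda_wt|$ when $|t|\le\eta B^{-2|w|}$. Put $y_i=-\log|t_i|$ and $c=1/(4\log B)$, and take an integer $y_*\ge2\log(1/\eta)$. Then
\begin{equation}\label{eq:drift}
y_i\le y_{i-1}-\xi_i\qquad\text{whenever }y_{i-1}\ge y_*\text{ and }|w_i|\le cy_{i-1}.
\end{equation}

Suppose $y_0\ge y_*$. Let $\tau$ be the first $i\ge1$ with $y_i<y_*$ or $|w_i|>cy_{i-1}$. By \eqref{eq:drift} and the law of large numbers, $\tau$ is finite almost surely. After the first visit of $y_i$ to an interval $[j,j+1)$, a further visit before $\tau$ requires the intervening $\xi_i$ to sum to less than one. Thus the expected number of visits before $\tau$ is at most
\[
C_1=\sum_{k\ge0}\Prob(\xi_1+\dots+\xi_k<1).
\]
This sum is finite by Chernoff's bound, because $\xi_i$ has positive mean and exponential tails. Each word is independent of the past, so
\[
\Prob(|w_\tau|>cy_{\tau-1})\le C_1\sum_{j\ge y_*}\Prob(|w|>cj)\le\tfrac12
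\]
once $y_*$ is large enough, uniformly in $y_0$.

From any nonzero value, then, $|t_i|$ exceeds $e^{-y_*}$ at some time with probability at least $1/2$. By L\'evy's zero--one law, this happens infinitely often almost surely. Since $z_8$ is a continuous function of $\mu$ that vanishes at $\pi$, the theorem follows.
\end{proof}

Averaging over a final window of fixed length does not repair this example. After each escape there is a fixed positive probability that $\Pi_a$ is repeated for an entire window, during which the weights do not move.

\subsection*{Fine clusters and continuous state space}

In this subsection the state space is any bounded Borel set $X\subset\R^d$, and sums over microstates become integrals. We measure smoothness through a half-space representation of the kind used by Barron \cite{barron}. Write $[f]\le\kappa$ if there is a measurable function $a$ with $|a|\le\kappa$ and
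\begin{equation}\label{eq:ridge}
f(x)-f(x')=\int\sigma(d\omega)\int_{\omega\cdot x'}^{\omega\cdot x}a(\omega,\gamma)\,d\gamma\qquad(x,x'\in X),
\end{equation}
where $\sigma$ is the uniform distribution on the unit sphere. Such an $f$ is $\kappa$-Lipschitz, and for $d=1$ the converse holds. In general, $[f]\le C_X\|f\|_{C^{d+2}(\R^d)}$. To see this, multiply $f$ by a smooth cutoff, write the Fourier inversion formula in polar coordinates, and use the decay of order $d+2$ of the transform.

\begin{assumption}[Regular dynamics]\label{as:smooth}
The kernel has a density $P(x,dy)=p(x,y)\pi(dy)$ with respect to a stationary distribution $\pi$. For $\pi$-almost every $y$, the Poisson equation $\phi_y-P\phi_y=p(\cdot,y)-1$ has a solution with $[\phi_y]\le\kappa$.
\end{assumption}

For a finite irreducible chain, one can take $-\phi_y(x)$ to be the mean first-passage time from $x$ to $y$, with the mean return time when $x=y$. In continuous space, the assumption holds for some $\kappa$ if $p$ is bounded below by a positive constant and $p(\cdot,y)$ has uniformly bounded $C^{d+2}(\R^d)$ norm. Indeed, $\phi_y=\sum_{k\ge0}P^k(p(\cdot,y)-1)$ is then uniformly bounded by Doeblin's theorem, and the identity $\phi_y=p(\cdot,y)-1+P\phi_y$ bounds its derivatives.

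\begin{assumption}[Fine clusters]\label{as:fine}
The partitions are independent and identically distributed. Each is made by dividing $X$ into finitely many Borel cells of diameter at most $\delta$, by any deterministic or random rule, and then applying one round of cuts as in Assumption~\ref{as:cuts}.
\end{assumption}

For example, the cells may form a fixed grid. For finite $X$, they may come from repeating the hyperplane rounds until all diameters are at most $\delta$.

\begin{theorem}[Explicit error bound]\label{thm:fine}
Suppose Assumptions~\ref{as:smooth} and~\ref{as:fine} hold with $\kappa\delta\le1/4$. Let $r\in(0,1]$, and let $\mu^0\ll\pi$ have finite relative entropy $\KL(\pi\|\mu^0)$. Then every $f$ with $[f]\le\kappa_f$ satisfies
\[
\sum_{k=0}^\infty\E|\mu^k(f)-\pi(f)|^2\le\frac8r\bigl(\|f\|_\infty+\kappa_f\delta\bigr)^2\KL(\pi\|\mu^0).
\]
Consequently $\mu^k\to\pi$ weakly almost surely, and the average of $\mu^0(f),\dots,\mu^{k-1}(f)$ has mean square error at most $1/k$ times the right-hand side.
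\end{theorem}

\begin{proof}
For any probability measure $\nu$, the density $g$ of $\nu P$ with respect to $\pi$ satisfies
\begin{equation}\label{eq:poisson}
g(y)-1=(\nu-\nu P)(\phi_y).
\end{equation}
Thus $\pi$ is the only stationary distribution. We discard clusters of $\pi$-measure zero. If $\mu$ is equivalent to $\pi$, then $T$ is irreducible, since conditioning $\pi$ on a proper closed union of clusters would give another stationary distribution. So all iterates are well defined and equivalent to $\pi$. For a signed measure $\zeta$, put $\|\zeta\|_\Pi=\sum_{I\in\Pi}|\zeta(I)|$.

\emph{Step 1: An unbiased step function.}
Let $[f]\le\kappa_f$, and condition on the cells. If the cell $C$ is cut by $(\omega,\gamma)$ and has width $l\le\delta$ in direction $\omega$, define
\[
\chi(x)=l\,a(\omega,\gamma)\bigl(1_{\{\omega\cdot x>\gamma\}}-\tfrac12\bigr),\qquad x\in C,
\]
with $\chi=0$ when $l=0$. Then $|\chi|\le\kappa_f\delta/2$. By \eqref{eq:ridge}, $f-\E\chi$ is constant on each cell. Hence $\psi=f-\E\chi+\chi$ is constant on each cluster of $\Pi$. For a fixed $\zeta$, the quantity $\zeta(\psi-f)$ is a sum of independent centered terms, one for each cell. Bounding each variance by the second moment of $\int_C\chi\,d\zeta$ and averaging over the cells, we obtain
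\begin{equation}\label{eq:step}
\E\psi=f,\qquad\|f-\psi\|_\infty\le\kappa_f\delta,\qquad \E|\zeta(f-\psi)|^2\le\tfrac14(\kappa_f\delta)^2\,\E\|\zeta\|_\Pi^2 .
\end{equation}

\emph{Step 2: Accuracy of the cluster solution.}
Fix $\mu$, let $\nu$ be its full update, and let $g$ be as in \eqref{eq:poisson}. Put
\[
\zeta=\mu-\pi,\qquad \Delta^2=\E\|\zeta\|_\Pi^2,\qquad \Gamma^2=\E\|g-1\|_{L^2(\pi)}^2 .
\]
The measure $\nu-\nu P$ gives zero mass to every cluster, and $\phi_y$ is within $\kappa\delta/2$ of a constant on every cell. So \eqref{eq:poisson} gives $|g-1|\le1/4$. Let $\psi_y$ be the step function for $\phi_y$. Then also
\[
g(y)-1=\bigl((\nu-\mu)+\zeta+(\pi-\nu P)\bigr)(\phi_y-\psi_y).
\]
We have $\|\pi-\nu P\|_1\le\|g-1\|_{L^2(\pi)}$. By \eqref{eq:balance},
\[
\|\nu-\mu\|_1=\|\nu P-\mu\|_\Pi\le\|g-1\|_{L^2(\pi)}+\|\zeta\|_\Pi .
\]
Now \eqref{eq:step} and Minkowski's inequality give $(\E|g(y)-1|^2)^{1/2}\le\frac14(2\Gamma+\Delta)+\frac18\Delta$ for almost every $y$. Squaring and integrating in $y$ shows that $\Gamma$ obeys the same bound. Hence $\Gamma\le\frac34\Delta$.

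\emph{Step 3: Decrease of relative entropy.}
Let $\KL_\Pi$ denote the relative entropy between cluster probabilities. As in the analysis of iterative proportional fitting \cite{csiszar}, rescaling by clusters gives
\[
\KL(\pi\|\nu)=\KL(\pi\|\mu)-\KL_\Pi(\pi\|\mu)+\KL_\Pi(\pi\|\nu).
\]
Pinsker's inequality gives $\E\KL_\Pi(\pi\|\mu)\ge\Delta^2/2$. By balance, the data processing inequality, and $g\ge3/4$,
\[
\E\KL_\Pi(\pi\|\nu)\le\E\KL(\pi\|\nu P)=\E\int(g-1-\log g)\,d\pi\le\tfrac23\Gamma^2\le\tfrac38\Delta^2 .
\]
Convexity then yields $\E\KL(\pi\|(1-r)\mu+r\nu)\le\KL(\pi\|\mu)-r\Delta^2/8$. Moreover, \eqref{eq:step} gives $|\zeta(f)|=|\E\zeta(\psi)|\le(\|f\|_\infty+\kappa_f\delta)\Delta$. Summing over the iterations proves the displayed bound.

The bound implies that, almost surely, $\mu^k(f)\to\pi(f)$ for all monomials $f$. Since $X$ is bounded, weak convergence follows. The statement about averages follows from Jensen's inequality.
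\end{proof}

\subsection*{Two clusters with an adaptive learning rate}

We return to a finite state space and take $\ell=1$, so that $\Pi=\{I,J\}$. Let $\rho=\mu P-\mu$. The net flux into $I$ is $\rho(I)=\mu(J\to I)-\mu(I\to J)$.

A full update multiplies the ratio $\mu(I)/\mu(J)$ by $\mu(J\to I)/\mu(I\to J)$. The logarithm of this factor has the sign of $\rho(I)$. Its magnitude is at least $2|\rho(I)|$, because $|\log(x/y)|\ge2|x-y|/(x+y)$ and the two fluxes sum to at most one. By continuity, there is a learning rate $r\in(0,1]$ for which
\begin{equation}\label{eq:rule}
\frac{\mu^{\rm new}(I)}{\mu^{\rm new}(J)}=\frac{\mu(I)}{\mu(J)}\exp\Bigl(\frac{2\rho(I)}m\Bigr).
\end{equation}

\begin{theorem}[Convergence for every chain]\label{thm:two}
Suppose Assumptions~\ref{as:finite} and~\ref{as:cuts} hold with $\ell=1$, and choose the learning rate at each iteration by \eqref{eq:rule}. Then $\sum_k\E\|\mu^k-\pi\|_1^2<\infty$, so $\mu^k\to\pi$ almost surely.
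\end{theorem}

\begin{proof}
Represent $u=\log(\mu/\pi)$ by a column vector with zero sum, and let $v$ be the zero-sum representative of $1_I$. Rule \eqref{eq:rule} says that $u^{\rm new}=u+(2/m)\rho(I)v$. The possible vectors $v$ span the zero-sum subspace, since the cut can fall after any $j$. Hence $\Sigma=\E vv^\top$ is invertible on that subspace, and $\E v^\top\Sigma^{-1}v=m-1$.

Let $V(u)=u^\top\Sigma^{-1}u$. The entries of $\rho$ sum to zero, so $\rho(I)=\rho v$ and $|\rho(I)|\le\|\rho\|_1/2$. Therefore
\[
\E V(u^{\rm new})\le V(u)+\frac4m\,\rho u+\frac{m-1}{m^2}\|\rho\|_1^2 .
\]
The data processing and Pinsker inequalities give
\[
-\rho u=\KL(\mu\|\pi)-\KL(\mu P\|\pi)+\KL(\mu P\|\mu)\ge\tfrac12\|\rho\|_1^2 .
\]
Thus $\E V(u^{\rm new})\le V(u)-\|\rho\|_1^2/m$, and summation yields $\sum_k\E\|\mu^kP-\mu^k\|_1^2\le mV(u^0)$. The residual is comparable to $\|\mu^k-\pi\|_1$, which completes the proof.
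\end{proof}

\end{document}
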